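\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\C}{{\cal C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ex}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Clusters of Satisfying Assignments of Random CSP:\\ A Dichotomy for Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The solutions of random $k$-SAT (for large $k$) and of random XORSAT can split into exponentially many clusters at linear distance from each other. Those of random 2-SAT do not. Istrate asked for a classification of the constraints that produce clustering. We give one for every finite domain $D$, up to definability by gadgets (primitive positive definitions with constants). Call a constraint language \emph{tame} if its gadgets simulate neither Horn clauses nor linear equations, and allow $f$ variables to change in one step. We prove:
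\begin{enumerate}
\item Over a tame language, the solutions of a satisfiable formula on $n$ variables form a single cluster unless $f+1$ variables carry equivalent non-constant literals. There are never more than $|D|^{n/(f+1)}$ clusters. In particular, the number of linearly separated clusters is bounded.
\item For every other language and every $\gamma>0$ there are gadgets whose random instances have, on an interval of densities, w.h.p.\ at least $2^{(1-\gamma)n}$ linearly separated clusters. This happens even for Horn constraints, which unit propagation solves.
\item If a tame set of constraints is interesting (for Boolean constraints: neither constant assignment satisfies all of them), then for some $f=o(n)$ a random instance of any fixed density is w.h.p.\ unsatisfiable or has a single cluster.
\end{enumerate}
For finite sets of gadgets, with $f$ part of the input, the same line separates the polynomial-time from the NP-hard cases of testing for a single cluster.
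\end{abstract}

\section{Introduction}

Statistical Physics predicts that the solution space of many random constraint satisfaction problems breaks apart before the instances become unsatisfiable. M\'ezard, Mora and Zecchina \cite{mmz} and Achlioptas and Ricci-Tersenghi \cite{art} confirmed this for random $k$-SAT with $k$ large enough. The latter authors showed that there are exponentially many clusters, separated by a linear Hamming distance. Clustering is now established in many models. These include random linear equations \cite{am,ikkm}, $k$-SAT and coloring for large $k$ \cite{aco}, classes of symmetric Boolean constraints of large arity \cite{mrt,mr}, and families of uniquely extendable constraints \cite{gm}. Recent work on $k$-SAT also proves connectivity below the clustered regime \cite{wyyz}. Each of these results concerns a particular model or family of models.

Istrate \cite{istrate} proposed to \emph{classify} the problems in Molloy's general random model \cite{molloy} according to whether they cluster, and to find the structural reason when they do. He showed that random 2-SAT has a single cluster below its threshold. He compared this with the \emph{tight} relations of Gopalan et al.\ \cite{gkmp}, and argued that the usual single-flip adjacency should be replaced by one in which several variables change at once. We adopt this notion of adjacency.

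\begin{definition}
Let $S\subseteq D^n$ and $f\ge 0$. Two elements of $S$ are \emph{$f$-adjacent} if they differ in at most $f$ coordinates. The \emph{$f$-clusters} of $S$ are the connected components of the resulting graph, and $N_f(S)$ is their number. The \emph{overlap} of two assignments is the fraction of coordinates on which they agree.
\end{definition}

Distinct $f$-clusters are at distance more than $f$. The conclusion of \cite{art} quoted above can therefore be phrased as follows.

\begin{definition}\label{def:clustered}
A random CSP is \emph{clustered} at a given density if, for some $\eps>0$, its solution set $S$ satisfies $N_{\eps n}(S)\ge 2^{\eps n}$ with probability $1-o(1)$ (w.h.p.).
\end{definition}

We determine, for every finite domain, which constraint languages can define a clustered random CSP. There are exactly two sources of clustering: the ability to simulate linear equations, and the ability to simulate Horn clauses. The first is expected from XORSAT. The second is less so, since Horn formulas have a least solution and unit propagation finds it. When both are absent, the solution space can be disconnected for only one reason, a large set of equivalent literals. This leaves room for only boundedly many linearly separated clusters, and in interesting random instances for only one.

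The dividing line is thus neither tractability, nor solvability by local consistency, nor tightness: Horn relations have all three properties. It is the line that Larose and Tesson \cite{lt} drew in studying the complexity of CSP inside P, known in universal algebra as \emph{congruence join-semidistributivity} \cite{hm,kearnes}.

Earlier general results on solution graphs concern single flips and the worst case. They include the Boolean dichotomy of \cite{gkmp} (see also \cite{schwerdtfeger}) and Kimura's algebraic approach for larger domains \cite{kimura}. That the components of a solution graph inherit idempotent polymorphisms is known from this literature. Our starting point is the related fact that the partition into clusters is a congruence. We then argue in the spirit of J\'onsson's lemma \cite{jonsson}. Our clustered models are built on the codes of Tanner \cite{tanner} and of Sipser and Spielman \cite{ss}.

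Two limitations should be kept in mind. First, we classify languages together with their gadgets. We do not decide whether one prescribed model outside the tame class, such as random 3-SAT, is clustered. Second, Definition~\ref{def:clustered} concerns the number of clusters and their separation. For Horn constraints we do not claim that each cluster holds a small fraction of the solutions.

\section{Preliminaries}

Throughout, $D$ is a finite domain of size $t\ge2$, and a \emph{language} $\Gamma$ is a set of relations on $D$. For $S\subseteq D^n$ we write $S(i)$ for the projection of $S$ on coordinate $i$.

\begin{definition}
Let $\C$ be a finite list of relations of a common arity $k\ge 2$, repetitions allowed, and let $c>0$. A random formula from $CSP_{n,c}(\C)$ has $n$ variables and a Poisson number $m$ of independent constraints, with $\ex[m]=cn$. Each constraint is a uniformly chosen entry of $\C$. Its $k$ \emph{positions} are filled with independent uniformly chosen variables.
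\end{definition}

This is the Poisson version of Molloy's model. With probability bounded away from zero, no constraint repeats a variable and no constraint occurs twice. Conditioning on this event gives the constant probability model used in \cite{istrate}. Our w.h.p.\ statements therefore hold in that model too.

As in \cite{schaefer,gkmp}, formulas may use constants.

\begin{definition}
A \emph{$\Gamma$-formula} is a conjunction of constraints from $\Gamma$, equalities $x=y$, and unit constraints $x=d$ with $d\in D$. A \emph{gadget} of $\Gamma$ is a projection of the solution set of a $\Gamma$-formula onto some of its variables. Given a surjection $\pi:D_0\to Q$ with $D_0\subseteq D$, we say that $\Gamma$ \emph{simulates} $R\subseteq Q^k$ via $\pi$ if $\pi^{-1}(R)\subseteq D_0^k$ is a gadget.
\end{definition}

The solution set of a formula whose constraints are gadgets is again a gadget. A Boolean relation is \emph{Horn} if it is closed under coordinatewise AND. Equivalently, it is defined by Horn clauses.

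\begin{definition}\label{def:tame}
$\Gamma$ is \emph{wild} if there is a surjection $\pi:D_0\to Q$ for which one of the following holds.
\begin{description}
\item[\rm (Horn)] $Q=\{0,1\}$, and $\Gamma$ simulates every Horn relation via $\pi$.
\item[\rm (Lin)] $Q$ is a nonzero vector space over a prime field $\F_p$, and $\Gamma$ simulates via $\pi$ every equation $\sum_i a_ix_i=b$ with $a_i\in\F_p$ and $b\in Q$.
\end{description}
Otherwise $\Gamma$ is \emph{tame}.
\end{definition}

Let $\A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. These are the operations $g$ that preserve every relation of $\Gamma$ and satisfy $g(d,\dots,d)=d$ for all $d$. The nonempty gadgets of $\Gamma$ are exactly the subalgebras of finite powers of $\A$ \cite{geiger,bkkr}. A \emph{congruence} of an algebra is an equivalence relation preserved by its operations. The congruences form a lattice under inclusion. A lattice is \emph{join-semidistributive} if
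\begin{equation}\label{eq:sd}
\varphi\vee\alpha=\varphi\vee\alpha'\quad\Longrightarrow\quad \varphi\vee(\alpha\wedge\alpha')=\varphi\vee\alpha .
\end{equation}

We use the following known result. It combines \cite[Theorem 9.11]{hm}, \cite[Proposition 3.1]{valeriote} and \cite[Theorem 6.1]{szendrei}; see also \cite{kearnes,lt}.

\begin{proposition}\label{prop:tct}
Let $\A$ be a finite idempotent algebra. Either every subalgebra of a finite power of $\A$ has a join-semidistributive congruence lattice, or some subalgebra of $\A$ has a quotient $Q$ of one of these two kinds:
\begin{itemize}
\item[(a)] $Q=\{0,1\}$, and every operation is the AND of some of its arguments;
\item[(b)] $Q$ is a nonzero vector space over some $\F_p$, and every operation has the form $\sum_i L_i(x_i)$, where the $L_i$ are linear maps summing to the identity.
\end{itemize}
\end{proposition}

In case (a) the operations of $Q$ preserve all Horn relations. In case (b) they preserve all the equations in (Lin). The preimages of these relations under the quotient map are then preserved by $\A$, so they are gadgets and $\Gamma$ is wild. Hence \emph{if $\Gamma$ is tame, the congruences of every nonempty gadget satisfy} (\ref{eq:sd}).

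Every language with a majority or near-unanimity polymorphism is tame, since no such operation preserves all Horn relations or all linear equations. By Post's classification \cite{post}, a Boolean language is tame exactly when its relations can all be written with one of the following kinds of clauses:
\begin{itemize}
\item clauses of length at most two;
\item unit clauses, implications $x\to y$, and positive clauses of any length;
\item unit clauses, implications $x\to y$, and negative clauses of any length.
\end{itemize}

\section{Results}

We first name the obvious obstruction to connectivity.

\begin{definition}
A \emph{tie} of $S\subseteq D^n$ is a nonempty set $I$ of coordinates, together with sets $B_i\subseteq D$ for $i\in I$, such that the literals ``$x_i\in B_i$'' are equivalent and non-constant on $S$. That is, each $\sigma\in S$ satisfies all of them or none of them, and both cases occur. The \emph{size} of the tie is $|I|$.
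\end{definition}

Over a tame language there is no other obstruction.

\begin{theorem}\label{thm:tame}
Let $\Gamma$ be tame and let $f\geq0$ be an integer. Let $S\subseteq D^n$ be a nonempty gadget of $\Gamma$, for instance the solution set of a satisfiable $\Gamma$-formula. Then:
\begin{itemize}
\item[(i)] $S$ is a single $f$-cluster if and only if it has no tie of size $f+1$;
\item[(ii)] $N_f(S)\le t^{\,n/(f+1)}$.
\end{itemize}
\end{theorem}

The bound in (ii) is attained by $n/(f+1)$ disjoint blocks of $f+1$ equal variables. For $f=\lfloor\eps n\rfloor$ it gives at most $t^{1/\eps}$ clusters, whatever the formula. Every other language defines a clustered random model.

\begin{theorem}\label{thm:wild}
Let $\Gamma$ be wild and let $0<\gamma<1$. There are a list $\C$ of gadgets of $\Gamma$, a constant $\eps>0$ and a nonempty open interval of densities $c$ for which the solution set $S$ of a random formula from $CSP_{n,c}(\C)$ satisfies w.h.p.
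\[ N_{\eps n}(S)\ \ge\ 2^{(1-\gamma)n}. \]
In particular, there is such a list consisting of Boolean Horn relations.
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
For a language $\Gamma$ on a finite domain, the following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma$ is tame.
\item[(b)] No random CSP whose constraints are gadgets of $\Gamma$ is clustered at any density.
\item[(c)] For every $\eps>0$, the number of $\eps n$-clusters of a $\Gamma$-formula on $n$ variables is bounded independently of $n$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:tame} shows that (a) implies (b) and (c). If $\Gamma$ is wild, Theorem~\ref{thm:wild} refutes (b). To refute (c), take a formula with $O(n)$ constraints that satisfies the conclusion of Theorem~\ref{thm:wild}. Replace each gadget by its definition, using fresh auxiliary variables. We get a $\Gamma$-formula with $O(n)$ variables whose solutions project onto $S$. Projection does not increase distances, so the new formula has at least $N_{\eps n}(S)$ clusters with steps of size $\eps n$. \qed
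\end{proof}

\begin{remark}
Gadgets cannot be left out of (b). The single clause $x\wedge y\to z$ is wild, but its own random instances are not clustered. Indeed, in a minimum-weight element of a 1-cluster, a variable is true exactly when it is the head of a clause with true premises. In the constant probability model these events are independent for different heads. If clauses appear with probability $p_0$, the expected number of such assignments of weight $w$ is at most $\binom nw u^w(1-u)^{n-w}\le1$, where $u=1-(1-p_0)^{w(w-1)}$. So the expected number of 1-clusters is at most $n+1$.
\end{remark}

On the tame side, random instances do better than the worst-case bound under a natural hypothesis. A formula is \emph{tree-like} if it is connected, has $e\ge1$ constraints, and has $(k-1)e+1$ variables.

\begin{definition}
$\C$ is \emph{interesting} if for every $d\in D$ there is a tree-like formula $T_d$ over $\C$ all of whose solutions use the value $d$. We write $\ell$ for the largest number of variables of a $T_d$.
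\end{definition}

For $D=\{0,1\}$ this is the notion used in \cite{istrate}, and one can take $\ell=k$. On a larger ordered domain, the clauses $(x\in J)\vee(y\in J')$, where $J$ and $J'$ range over all intervals, form an interesting list. This list is also tame, because the median preserves it.

\begin{theorem}\label{thm:single}
Let $\C$ be tame and interesting, and let $f=f(n)$ be integers with $f/n^{1-1/(2\ell)}\to\infty$. For every $c>0$, a random formula from $CSP_{n,c}(\C)$ is w.h.p.\ either unsatisfiable or has a single $f$-cluster.
\end{theorem}

The theorem applies at a critical density as well. Following a path between two solutions of minimum overlap $q_{\min}$, we see that every point of $[q_{\min},1]$ is within $f/n$ of an overlap that occurs. The support of the overlap distribution thus has no gap.

\begin{remark}
In general $q_{\min}$ does not tend to $0$, so the range $q\in(0,1]$ in \cite[Theorem 2(ii)]{istrate} has to be restricted. In random 2-SAT with $c=0.9$, w.h.p.\ fewer than $0.84n$ variables occur in clauses. If two solutions have overlap at most $q$, then each of them makes exactly one literal true in all but $O(\sqrt q\,n)$ clauses. For a fixed assignment, each clause has this property with probability $1/2$, independently over the random signs. A union bound over $2^{0.84n}$ assignments excludes small $q$.
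\end{remark}

Finally, the connectivity problems of \cite{gkmp} have the same dividing line once the step size is part of the input. Given a formula over $\C$ and an integer $f$, \textsc{One-Cluster}$(\C)$ asks whether the solutions form exactly one $f$-cluster. \textsc{Same-Cluster}$(\C)$ asks whether two given solutions lie in the same $f$-cluster.

\begin{theorem}\label{thm:complexity}
If $\Gamma$ is tame, both problems are in P for every finite set $\C$ of gadgets of $\Gamma$. If $\Gamma$ is wild, both are NP-hard for some such set.
\end{theorem}

\section{Proof of Theorem~\ref{thm:tame}}

Both parts follow from one splitting lemma.

\begin{lemma}\label{lem:split}
Under the hypotheses of Theorem~\ref{thm:tame}, suppose that $N_f(S)>1$. Then $S$ has a partition into at least two nonempty gadgets $S_1,S_2,\dots$, each a union of $f$-clusters, with the following property. There is a set $I$ of $f+1$ coordinates such that, for each $i\in I$, the sets $S_1(i),S_2(i),\dots$ are pairwise disjoint.
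\end{lemma}

\begin{proof}
View $S$ as a subalgebra of $\A^n$, and let $\theta$ be the relation of lying in the same $f$-cluster. Operations act coordinatewise. If we replace one argument of an operation by an $f$-adjacent element of $S$, the result therefore changes in at most $f$ coordinates. Moving the arguments along paths, one argument at a time, shows that $\theta$ is a congruence.

Write $1$ for the congruence $S\times S$. Since $\theta\ne1$, there is a congruence $\varphi\supseteq\theta$ that is maximal among those different from $1$. Let $\eta_i$ be the congruence of agreeing in coordinate $i$, and put
\[ J=\{i:\eta_i\subseteq\varphi\},\qquad \eta=\bigwedge_{i\notin J}\eta_i , \]
where an empty meet is $1$. By maximality, $\varphi\vee\eta_i=1$ for every $i\notin J$. Repeated use of (\ref{eq:sd}) gives $\varphi\vee\eta=1$.

Elements related by $\eta$ differ only inside $J$. If $|J|\le f$ they are $f$-adjacent, so $\eta\subseteq\theta\subseteq\varphi$ and $\varphi\vee\eta=\varphi\neq1$. This is a contradiction. Hence $|J|\ge f+1$.

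Let $S_1,S_2,\dots$ be the classes of $\varphi$, and let $I$ consist of $f+1$ elements of $J$. The classes are unions of clusters because $\theta\subseteq\varphi$. They are subalgebras, hence gadgets, because the operations are idempotent. For $i\in I$ their projections on $i$ are disjoint because $\eta_i\subseteq\varphi$. \qed
\end{proof}

\noindent{\bf Theorem~\ref{thm:tame}(i):} Suppose that $S$ has a tie of size $f+1$. Two $f$-adjacent solutions agree on some coordinate of the tie, so they give its literals the same truth value. This value is then constant on every cluster, but not on $S$. Conversely, if $N_f(S)>1$, then the sets $B_i=S_1(i)$, $i\in I$, from Lemma~\ref{lem:split} form a tie.

\medskip
\noindent{\bf Theorem~\ref{thm:tame}(ii):} Put $\Pi(S)=\prod_{i=1}^n|S(i)|^{1/(f+1)}$. We show by induction on $|S|$ that $N_f(S)\le\Pi(S)$. This is clear if $N_f(S)=1$. Otherwise apply Lemma~\ref{lem:split}. We have $N_f(S)=\sum_jN_f(S_j)$. The induction hypothesis and the inequality of arithmetic and geometric means give
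\[
\frac{N_f(S)}{\Pi(S)}\le\sum_j\prod_{i\in I}\left(\frac{|S_j(i)|}{|S(i)|}\right)^{1/(f+1)}
\le\frac1{f+1}\sum_{i\in I}\sum_j\frac{|S_j(i)|}{|S(i)|}=1 .
\]
Since $\Pi(S)\le t^{\,n/(f+1)}$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:wild}}

Fix $\pi$ and $Q$ as in Definition~\ref{def:tame}. In case (Horn) put $p=2$ and identify $Q$ with $\F_2$. It suffices to construct a list of relations on $Q$, either Horn relations or systems of linear equations, and to let $\C$ consist of their preimages. Indeed, extend $\pi$ arbitrarily to $D$. It maps the solutions of a formula over $\C$ onto the solutions of the corresponding formula over $Q$, and it does not increase distances. So the former has at least as many clusters as the latter.

In both cases a constraint will compare its variables with a coset of a linear code of high rate. A dimension count supplies many words that satisfy all the parity checks, and the distance of the code keeps them apart. In case (Horn) we must also close the relation under AND without creating short paths between these words.

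\subsubsection*{The parameters.}
Let $h_p$ be the $p$-ary entropy function, so that for $x\le1/2$ at most $p^{h_p(x)k}$ vectors of $\F_p^k$ have weight at most $xk$. For $\lambda\ge2$ put
\[ \eps=2e^{-\lambda/2},\qquad \delta=8\sqrt\eps,\qquad \rho=\frac{\gamma}{64p\lambda}. \]
As $\lambda$ grows, $\delta$ decays exponentially while $\rho$ decays only like $1/\lambda$. We can therefore fix $\lambda$ so large that
\begin{equation}\label{eq:par}
10\delta<1/2,\qquad h_p(10\delta)<\rho,\qquad \rho+h_p(2\rho)<1,
\end{equation}
and that a Hamming ball of radius $4\eps n$ in $Q^n$ has at most $|Q|^{\gamma n/2}$ points. Next fix $\beta>0$ so small that
\begin{equation}\label{eq:beta}
5\beta\lambda\le\eps,\qquad 4(5\beta\lambda)^{\delta}\le1/2 .
\end{equation}
Finally, let $k$ be sufficiently large in terms of all these constants, and put $r=\lfloor\rho k\rfloor$.

There is an $r\times k$ matrix $H$ over $\F_p$ such that:
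\begin{itemize}
\item[(H1)] every nonzero $x\in\F_p^k$ with $Hx=0$ has weight at least $10\delta k$;
\item[(H2)] for every nonzero $y\in\F_p^r$, the vector $yH$ has weight at least $2r$.
\end{itemize}
Indeed, a uniformly random matrix violates these conditions with probability at most $p^{h_p(10\delta)k-r}$ and $p^{r+h_p(2\rho)k-k}$, respectively. By (\ref{eq:par}) both tend to $0$ as $k$ grows. Writing elements of $Q$ in a basis shows that (H1) also holds for $x\in Q^k$.

Our list has one relation $R_s\subseteq Q^k$ for each $s\in Q^r$; these are defined below. A random formula thus consists of $m$ random $k$-tuples of variables and, independently of them, uniform labels $s_1,\dots,s_m$. Let $\lambda/k<c<2\lambda/k$. Then w.h.p.
\[ \lambda n\le km\le2\lambda n . \]
We condition on such an $m$. All estimates below are uniform in $m$. Note that
\begin{equation}\label{eq:rm}
rm\le\gamma n/(32p).
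\end{equation}

\subsubsection*{Two properties of the random formula.}
For $v\in Q^n$, let $v[a]\in Q^k$ be the word that constraint $a$ reads in its positions. Put
\[ V=\{v\in Q^n: Hv[a]=s_a\mbox{ for }a=1,\dots,m\}. \]
Let $M$ be the $rm\times n$ matrix of this linear system, with entries in $\F_p$.

\begin{lemma}\label{lem:rank}
W.h.p.\ $M$ has rank $rm$. In that case $|V|=|Q|^{n-rm}\ge|Q|^{(1-\gamma/64)n}$.
\end{lemma}

\begin{proof}
Fix $y=(y_1,\dots,y_m)\in(\F_p^r)^m$ with exactly $j\ge1$ nonzero blocks. The vector $yM$ is a sum of $km$ terms, one for each position. Each term is the unit vector of the variable in that position, multiplied by a coordinate of the corresponding $y_aH$. By (H2), at least $w=2rj$ of these coefficients are nonzero. Select $w$ such positions, and condition on the variables in all other positions.

For $yM=0$, the selected terms must add up to a prescribed vector $z$. This is impossible unless the support of $z$ has size at most $w$. Expose the selected positions in order. Call one a \emph{hit} if its variable lies in the support of $z$ or has appeared in an earlier selected position. Each is a hit with conditional probability at most $2w/n$. A variable outside the support of $z$ cannot be selected exactly once, so at least $w/2$ hits are needed. By (\ref{eq:rm}),
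\[ \Pr[yM=0]\le2^w\Big(\frac{2w}n\Big)^{w/2}=\Big(\frac{16rj}{n}\Big)^{rj}\le\Big(\frac{j}{2pm}\Big)^{rj}. \]
There are at most $(em/j)^jp^{rj}$ choices of $y$. Since $r\ge3$, the probability that the rows of $M$ are dependent is at most
\[ \sum_{j=1}^m\Big(e\,2^{-r}(j/m)^{r-1}\Big)^j\le\sum_{j=1}^m2^{-j}(j/m)^2=o(1). \]
The bound on $|V|$ follows from (\ref{eq:rm}). \qed
\end{proof}

Call a set $X$ of variables \emph{heavy} if, with at most $m/4$ exceptions, every constraint has either no position or at least $\delta k$ positions occupied by $X$.

\begin{lemma}\label{lem:gap}
W.h.p.\ no heavy set $X$ satisfies $\eps n<|X|\le2\eps n$.
\end{lemma}

\begin{proof}
We first claim that w.h.p.\ every set of at least $m/2$ constraints misses at most $\eps n$ variables. A fixed such set has between $\lambda n/2$ and $2\lambda n$ positions. The expected number of variables it misses is at most $e^{-\lambda/2}n=\eps n/2$. By the bounded differences inequality, it misses more than $\eps n$ with probability at most $\exp(-\eps^2n/(4\lambda))$. There are at most $2^m\le e^{2\lambda n/k}$ sets, so the claim holds once $k>8\lambda^2/\eps^2$.

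Next, let $\deg(x)$ be the number of positions that hold $x$. Then $\sum_x\deg(x)^2$ equals $km$ plus twice the number of pairs of positions that hold the same variable. These coincidences are pairwise independent and have probability $1/n$. Since $km\geq 2n$, Chebyshev's inequality gives $\sum_x\deg(x)^2\le2(km)^2/n$ w.h.p.

Assume both properties, and let $X$ be heavy with $|X|\le2\eps n$. By the Cauchy--Schwarz inequality, $X$ occupies at most $2\sqrt\eps\,km=\delta km/4$ positions. So at most $m/4$ constraints have $\delta k$ or more positions occupied by $X$. As $X$ is heavy, at least $m/2$ constraints miss it entirely. Hence $|X|\le\eps n$. \qed
\end{proof}

\subsubsection*{Case (Lin).}
Let $R_s=\{x\in Q^k:Hx=s\}$, so that the solution set is $V$. By (H1), the set of variables on which two solutions differ is heavy. By Lemma~\ref{lem:gap}, no two solutions are at a distance in $(\eps n,2\eps n]$. A path from $v$ with steps of size at most $\eps n$ therefore stays within distance $\eps n$ of $v$. Each cluster thus has at most $|Q|^{\gamma n/2}$ elements, and Lemma~\ref{lem:rank} gives at least $2^{(1-\gamma)n}$ clusters.

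\subsubsection*{Case (Horn).}
We identify Boolean vectors with sets, so that AND is intersection. Call a word $u\subseteq[k]$ \emph{balanced} if $\big||u|-k/2\big|\le\delta k$. Let $R_s$ consist of the following words:
\begin{itemize}
\item[(1)] the full set $[k]$;
\item[(2)] every $w$ that contains a balanced $u$ with $Hu=s$ and $|w\setminus u|\le\delta k$ (we say that $w$ \emph{lies over} $u$);
\item[(3)] every $w$ with $|w|\le k/2-2\delta k$.
\end{itemize}

\begin{lemma}\label{lem:horn}
$R_s$ is a Horn relation. Moreover, let $u$ be balanced with $Hu=s$, and let $w\in R_s$. Then either $u\subseteq w$ or $|u\setminus w|\ge\delta k$.
\end{lemma}

\begin{proof}
Suppose that $w$ lies over $u$ and $w'$ lies over $u'$. If $u=u'$, then $w\cap w'$ also lies over $u$. If $u\ne u'$, then (H1) gives $|u\triangle u'|\ge10\delta k$, and so
\[ |w\cap w'|\le\frac{|u|+|u'|-|u\triangle u'|}{2}+2\delta k\le\frac k2-2\delta k . \]
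In this case $w\cap w'$ is of type (3). Intersections that involve a word of type (1) or (3) clearly stay in $R_s$. Hence $R_s$ is Horn.

For the second statement, suppose that $u\not\subseteq w$. Then $w$ is of type (3), or it lies over some $u'\neq u$. Since $u$ lies over itself, in both cases $|u\cap w|\le k/2-2\delta k\le|u|-\delta k$. \qed
\end{proof}

An element of $V$ need not be a solution, because some of the words it presents are unbalanced. Call $v\in\{0,1\}^n$ \emph{good} if $v[a]$ is unbalanced for at most $\beta m$ constraints $a$.

\begin{lemma}\label{lem:good}
W.h.p.\ at least half of the elements of $V$ are good.
\end{lemma}

\begin{proof}
First let $v$ be uniform in $\{0,1\}^n$ and independent of the formula. W.h.p.\ the fraction of ones in $v$ is within $\delta/2$ of $1/2$. Given such a $v$, the words $v[a]$ are independent. By Hoeffding's inequality, each is unbalanced with probability at most $2e^{-\delta^2k/2}\le\beta/2$. So $v$ is good w.h.p.

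Now fix any choice of the $k$-tuples for which $M$ has full rank. The labels are uniform and all fibers of $M$ have the same size. Choosing the labels, and then a uniform element of $V$, therefore yields a uniform element of $\{0,1\}^n$. By the previous paragraph, the expected fraction of elements of $V$ that are not good, counted on the event of full rank, is $o(1)$. Markov's inequality and Lemma~\ref{lem:rank} complete the proof. \qed
\end{proof}

Words of types (1) and (2) let us repair a good vector by adding few ones.

\begin{lemma}\label{lem:repair}
W.h.p., for every good $v\in V$ there is a solution $\sigma_v\supseteq v$ with $|\sigma_v\setminus v|\le\eps n$.
\end{lemma}

\begin{proof}
Put $b=\lceil\beta m\rceil$. For large $n$ we have $2bk\le5\beta\lambda n$. For a set $U$ of $2b$ constraints, list their positions, and call a position a \emph{repeat} if its variable occurs earlier in the list. The number of repeats does not depend on the order. By (\ref{eq:beta}), a fixed $U$ has at least $\delta kb$ repeats with probability at most
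\[ 2^{2bk}(5\beta\lambda)^{\delta kb}\le2^{-kb}\le2^{-2m}, \]
provided that $k\ge2/\beta$. Hence w.h.p.\ every such $U$ has fewer than $\delta kb$ repeats. Assume this.

Let $v\in V$ be good. Start with a set $U$ of exactly $b$ constraints that includes all those for which $v[a]$ is unbalanced. As long as some constraint outside $U$ has more than $\delta k$ positions holding variables that occur in $U$, add it to $U$. The process stops before $|U|=2b$, since otherwise the $b$ added constraints would contribute more than $\delta kb$ repeats.

Let $Y$ be the set of variables that occur in the final $U$, and put $\sigma_v=v\cup Y$. Then $|Y|\le2bk\le\eps n$. A constraint in $U$ reads the word $[k]$. Any other constraint $a$ reads a word that lies over $v[a]$. So $\sigma_v$ is a solution. \qed
\end{proof}

Assume the conclusions of Lemmas~\ref{lem:rank}, \ref{lem:gap}, \ref{lem:good} and~\ref{lem:repair}. Let $v\in V$ be good and let $\sigma$ be any solution. Lemma~\ref{lem:horn} applies to $u=v[a]$ and $w=\sigma[a]$ for all but $\beta m\le m/4$ constraints $a$. So the set $v\setminus\sigma$ is heavy, and its size is not in $(\eps n,2\eps n]$. This size is $0$ for $\sigma=\sigma_v$, and it changes by at most $\eps n$ in one step. Therefore
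\[ |v\setminus\sigma|\le\eps n\qquad\mbox{for every $\sigma$ in the $\eps n$-cluster of $\sigma_v$.} \]
Suppose that $v,v'\in V$ are good and that $\sigma_v$ and $\sigma_{v'}$ lie in the same cluster. Then
\[ |v\setminus v'|\le|v\setminus\sigma_{v'}|+|\sigma_{v'}\setminus v'|\le2\eps n, \]
and likewise $|v'\setminus v|\le2\eps n$. So $v$ and $v'$ are at distance at most $4\eps n$. Each cluster thus accounts for at most $2^{\gamma n/2}$ good elements of $V$. For large $n$ the number of clusters is at least
\[ \tfrac12\,2^{(1-\gamma/64)n}\,2^{-\gamma n/2}\ge2^{(1-\gamma)n}. \]
This proves the theorem. Its last sentence is the case where $\Gamma$ consists of all Boolean Horn relations and $\pi$ is the identity. \qed

\section{Proof of Theorem~\ref{thm:single}}

We show that a formula with a large tie is destroyed by $o(\sqrt n)$ random trees, although adding these trees barely changes the distribution. The use of $o(\sqrt n)$ extra constraints goes back to Achlioptas and Friedgut \cite{af}, and also appears in \cite{istrate}. To \emph{plant} a formula $T$ means to add a copy of it along a uniformly random injection of its variables into $[n]$.

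\begin{lemma}\label{lem:plant}
Let $T$ be a fixed tree-like formula over $\C$. Planting $T$ changes the law $CSP_{n,c}(\C)$ by $O(n^{-1/2})$ in total variation.
\end{lemma}

\begin{proof}
The multiplicities of the possible constraints are independent Poisson variables with a common mean $\mu=\Theta(n^{1-k})$. Let $Z$ be the sum, over all injections, of the product of the multiplicities of the constraints in the corresponding copy of $T$. If $N$ is Poisson with mean $\mu$, the law of $N+1$ has density $j\mapsto j/\mu$ with respect to the law of $N$. So the planted law has density $Z/\ex[Z]$.

If $T$ has $e$ constraints, then $\ex[Z]=\Theta(n^{(k-1)e+1}\mu^e)=\Theta(n)$. Two copies with no common constraint contribute independent terms to $Z$. The union of two copies with a common constraint is connected. If it has $e'$ distinct constraints, it therefore has at most $(k-1)e'+1$ variables. There are finitely many patterns of such unions. Since $\ex[N^2]=O(\mu)$, each pattern contributes $O(n^{(k-1)e'+1}\mu^{e'})=O(n)$ to the variance. Hence ${\rm Var}(Z)=O(n)$ and $\ex\,|Z/\ex[Z]-1|=O(n^{-1/2})$. \qed
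\end{proof}

We may assume $f<n$. Since $(f/n)^\ell\sqrt n\to\infty$, we can choose integers $K=o(\sqrt n)$ with $K(f/n)^\ell\to\infty$. Let $\Phi$ be drawn from $CSP_{n,c}(\C)$. Obtain $\Phi'$ from $\Phi$ by independently planting $K$ copies of each $T_d$.

A planting step cannot increase the total variation distance between two laws. By Lemma~\ref{lem:plant} and the triangle inequality, the laws of $\Phi$ and $\Phi'$ are at distance $O(K/\sqrt n)=o(1)$. As $\Phi'$ contains $\Phi$, it follows that
\begin{equation}\label{eq:tv}
\Pr[\Phi\mbox{ is satisfiable and }\Phi'\mbox{ is not}]=o(1).
\end{equation}

Now fix a formula $\Phi$ with more than one $f$-cluster. By Theorem~\ref{thm:tame}(i) its solution set has a tie $I$ of size $f+1$. Each $B_i$ is a nonempty proper subset of $D$. By the pigeonhole principle there are values $d,d'$ and a set $I'\subseteq I$ with $|I'|\ge f/t^2$ such that $d\in B_i$ and $d'\notin B_i$ for all $i\in I'$. In every solution of $\Phi$, either no variable of $I'$ takes the value $d'$, or no variable of $I'$ takes the value $d$.

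A planted tree lands inside $I'$ with probability at least $(1-o(1))(f/(t^2n))^\ell$. By the choice of $K$, w.h.p.\ a copy of $T_d$ and a copy of $T_{d'}$ both land inside $I'$. In that case $\Phi'$ is unsatisfiable. The estimate is uniform in $\Phi$, so (\ref{eq:tv}) implies that $\Phi$ has more than one $f$-cluster with probability $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:complexity}}

\noindent{\bf The tame case.} Add to $\C$ all unary gadgets of $\Gamma$, which include the singletons. The resulting finite language does not simulate linear equations, so its CSP is in P by the bounded width theorem of Barto and Kozik \cite{bk}. In polynomial time we can thus test satisfiability, find a solution, and compute all projections of the solution set $S$ on one or two coordinates.

Let $\sigma$ be a solution. Consider the literals ``$x_i\in B$'' that are true at $\sigma$ and non-constant on $S$, where $B$ is a unary gadget. The projections tell us which of these literals are equivalent on $S$.

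Suppose that some equivalence class involves $f+1$ different variables. Then $S$ is not a single cluster, and we add the literals of this class to the formula. This leaves the cluster of $\sigma$ unchanged and shrinks some $S(i)$, so it can be repeated at most $tn$ times. If there is no such class, then $S$ is a single cluster. Otherwise the part $S_j$ containing $\sigma$ in Lemma~\ref{lem:split} would provide one, as its projections are gadgets. We end with a formula whose solution set is exactly the cluster of $\sigma$. This solves both problems.

\medskip
\noindent{\bf The wild case.} It suffices to give reductions over $Q$ in which every variable occurs in a constraint. The solution set over $D$ is then the preimage under $\pi$ of the one over $Q$. For $f\ge1$, each fiber is connected and adjacent solutions have adjacent preimages, so the clusters correspond bijectively.

In case (Horn) we reduce from \textsc{Vertex Cover}. Given a graph with $N\geq1$ vertices and a bound $w$, take a variable $x_u$ for each vertex and $N$ variables $z_1=\dots=z_N$. Add $z_1\to x_u$ for each vertex and $x_u\wedge x_{u'}\to z_1$ for each edge $uu'$. Put $f=N+w$. The solutions with $z_1=0$ correspond to the independent sets, and they are pairwise $f$-adjacent. The only other solution is the all-ones assignment. It is $f$-adjacent to one of the others exactly when there is a vertex cover of size at most $w$. For \textsc{Same-Cluster} we use the two constant assignments.

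In case (Lin) we reduce from \textsc{Exact Cover by 3-Sets}, which remains NP-complete when each element lies in at most three triples \cite{gj}. Let the universe have $3w$ elements. Take a variable $x_T$ for each triple and a variable $y_u$ for each element, $N$ variables in all. Take $N$ further variables $z_1=\dots=z_N$, and add the equations
\[ y_u+\sum_{T\ni u}x_T=z_1\qquad\mbox{for every element }u . \]
Put $f=N+w$. Solutions with the same value of $z_1$ are $f$-adjacent. If two solutions with different values of $z_1$ are $f$-adjacent, their difference is a solution with $z_1\ne0$ and at most $w$ nonzero values among the $x_T$ and $y_u$. These must account for all $3w$ elements, so they form an exact cover. Conversely, given an exact cover and $z\in Q$, give the value $z$ to its triples and to all $z_i$, and the value $0$ to all other variables. The solutions obtained for different $z$ are pairwise $f$-adjacent.

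So there is a single cluster if an exact cover exists, and one cluster for each value of $z_1$ otherwise. For \textsc{Same-Cluster} we use the zero solution and a solution with all $x_T=0$ and $z_1\neq0$. Both reductions use a fixed finite set of relations. \qed

\begin{thebibliography}{99}
\small
\bibitem{aco} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{Proc.\ FOCS}, 2008.
\bibitem{af} D. Achlioptas and E. Friedgut. A sharp threshold for $k$-colorability. \emph{Random Structures and Algorithms} 14, 1999.
\bibitem{am} D. Achlioptas and M. Molloy. The solution space geometry of random linear equations. \emph{Random Structures and Algorithms} 46, 2015.
\bibitem{art} D. Achlioptas and F. Ricci-Tersenghi. On the solution-space geometry of random constraint satisfaction problems. In \emph{Proc.\ STOC}, 2006.
\bibitem{bk} L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{Journal of the ACM} 61, 2014.
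\bibitem{bkkr} V. Bodnarchuk, L. Kaluzhnin, V. Kotov and B. Romov. Galois theory for Post algebras I, II. \emph{Cybernetics} 5, 1969.
\bibitem{gm} P. Gao and T. Morrison. The satisfiability threshold and solution space of random uniquely extendable constraint satisfaction problems. arXiv:2512.13819, 2025.
\bibitem{gj} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{geiger} D. Geiger. Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics} 27, 1968.
\bibitem{gkmp} P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. \emph{SIAM Journal on Computing} 38, 2009.
\bibitem{hm} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}. Contemporary Mathematics 76, AMS, 1988.
\bibitem{ikkm} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari. The set of solutions of random XORSAT formulae. \emph{Annals of Applied Probability} 25, 2015.
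\bibitem{istrate} G. Istrate. Satisfying assignments of random Boolean CSP: clusters and overlaps. arXiv:cs/0703065, 2007.
\bibitem{jonsson} B. J\'onsson. Algebras whose congruence lattices are distributive. \emph{Mathematica Scandinavica} 21, 1967.
\bibitem{kearnes} K. Kearnes. Congruence join semidistributivity is equivalent to a congruence identity. \emph{Algebra Universalis} 46, 2001.
\bibitem{kimura} K. Kimura. Towards an algebraic approach to the reconfiguration CSP. arXiv:2511.22914, 2025.
\bibitem{lt} B. Larose and P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theoretical Computer Science} 410, 2009.
\bibitem{mmz} M. M\'ezard, T. Mora and R. Zecchina. Clustering of solutions in the random satisfiability problem. \emph{Physical Review Letters} 94, 2005.
\bibitem{molloy} M. Molloy. Models and thresholds for random constraint satisfaction problems. In \emph{Proc.\ STOC}, 2002.
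\bibitem{mr} M. Molloy and R. Restrepo. Frozen variables in random Boolean constraint satisfaction problems. In \emph{Proc.\ SODA}, 2013.
\bibitem{mrt} A. Montanari, R. Restrepo and P. Tetali. Reconstruction and clustering in random constraint satisfaction problems. \emph{SIAM Journal on Discrete Mathematics} 25, 2011.
\bibitem{post} E. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem{schaefer} T. Schaefer. The complexity of satisfiability problems. In \emph{Proc.\ STOC}, 1978.
\bibitem{schwerdtfeger} K. Schwerdtfeger. A computational trichotomy for connectivity of Boolean satisfiability. \emph{Journal on Satisfiability, Boolean Modeling and Computation} 8, 2014.
\bibitem{ss} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Transactions on Information Theory} 42, 1996.
\bibitem{szendrei} \'A. Szendrei. A survey on strictly simple algebras and minimal varieties. In \emph{Universal Algebra and Quasigroup Theory}, Heldermann, 1992.
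\bibitem{tanner} R. M. Tanner. A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory} 27, 1981.
\bibitem{valeriote} M. Valeriote. A subalgebra intersection property for congruence distributive varieties. \emph{Canadian Journal of Mathematics} 61, 2009.
\bibitem{wyyz} C. Wang, Y. Yin, Y. Yu and Y. Zhang. Single-variable connectivity in random $k$-SAT. arXiv:2611.05981, 2026.
\end{thebibliography}

\end{document}
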